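# An explicit universal driver sequence for variance bounding Markov chain quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dick and Rudolf proved that each variance bounding Markov chain has a deterministic driver sequence attaining almost the Monte Carlo rate. They asked whether such a sequence can be constructed, and whether one sequence can serve a whole class of chains. We construct a single sequence in $(0,1)$ that serves every variance bounding chain with an invertible update function, on any state space. When only the initial state is random, it integrates every square-integrable function with error $n^{-1/2+o(1)}$. The star-discrepancy has the same order for almost every initial state. No contraction or smoothness is assumed, and every reversible variance bounding chain has an extension of this kind. The exponent $1/2$ is optimal. A typical random sequence is far from universal: its worst-case error is at least of order $1/\log n$.

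## 1. Introduction

A Markov chain Monte Carlo method estimates a mean $\mathbb E_\pi(f)$ by averaging $f$ along a path $x_{i+1}=\varphi(x_i;u_i)$. Its theory takes the driver sequence $(u_i)$ to be independent and uniform. Markov chain quasi-Monte Carlo asks what can be proved when the driver is a fixed sequence of numbers.

Completely uniformly distributed drivers give consistent estimates on finite state spaces [OT05] and, under coupling or contraction conditions, on continuous ones [CDO11]. Rates are known under contraction and smoothness assumptions [Ch11]; see [Ow26] for a recent survey. Dick, Rudolf and Zhu [DRZ16] showed that a uniformly ergodic chain has some driver with discrepancy of order almost $n^{-1/2}$. Dick and Rudolf [DR14] extended this to variance bounding chains.

In the last two papers the driver comes from the probabilistic method, and it depends on the chain and on $n$. The concluding section of [DR14] asks for an explicit driver, and for a universal driver with Monte Carlo type behavior on a class of kernels and initial distributions. We give a sequence with both properties, for update functions that preserve $\pi$ and whose steps can be undone.

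### 1.1 Main results

Let $(G,\pi)$ be a probability space. We call an update function *invertible with $D$ branches* if the driver selects one of $D$ equally likely $\pi$-preserving bijections of $G$, and replacing $u$ by $1-u$ selects the inverse (Definition 2.1). Let $\gamma\in(0,1]$ be the spectral gap of the chain.

We construct $u_1,u_2,\ldots\in(0,1)$, independent of $G$, $\pi$, $\varphi$, $D$, $\gamma$ and $n$, such that

$$
\Big(\int_G\Big|\frac1n\sum_{i=1}^n f(x_i)-\mathbb E_\pi(f)\Big|^2\pi(\mathrm dx_1)\Big)^{1/2}
\le \frac{\exp\big(C\sqrt{\log n}\,\log\log n\big)}{\sqrt n}\,\|f\|_2
\tag{1.1}
$$

for all $f\in L_2(\pi)$ and all $n\ge16$ with $2^{\sqrt{\log_2 n}}\ge D/\gamma$. Throughout, $C$ denotes an absolute constant. If a bound $\kappa\ge D/\gamma$ is known, a variant of the sequence satisfies (1.1) for all $n\ge16$, with an additional factor polynomial in $\kappa$. Both statements are contained in Theorem 4.2. It has the following consequences.

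- For $G\subseteq\mathbb R^d$, the star-discrepancy and the pull-back discrepancy of [DR14] are at most $n^{-1/2+o(1)}$ for almost every initial state (Corollary 4.3).
- On a finite state space there is a bound for every initial state. On a bounded-degree expander with $N$ vertices, the path is equidistributed in total variation after $N^{1+o(1)}$ steps (Corollary 5.1).
- Every reversible variance bounding kernel has an invertible extension whose gap is smaller by at most a constant factor (Section 5.2).

No driver improves the exponent $1/2$ in (1.1). For almost every sequence of independent uniform numbers, the worst-case error over the same chains is at least $c/\log n$ (Theorem 6.1). So the sampling argument of [DRZ16, DR14] cannot yield (1.1).

Our setting differs from that of [DR14] in two respects: the update function is restricted, and (1.1) averages over the initial state. Section 6 shows that neither condition can simply be dropped. On a continuous space one could design a special update function that reads random digits off the initial state. The content of (1.1) is that it holds for *all* invertible update functions. These include translations of compact groups, and permutations of a finite set, where the initial state holds at most $\log_2|G|$ random bits. For the usual non-invertible Metropolis update we add a separate, non-constructive universality result (Proposition 5.3).

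Measure-preserving forms of MCMC updates are due to Neal [Ne12], who suggested running them with non-random numbers; see also Murray and Elliott [ME12]. Universal traversal and exploration sequences [HW93, Ko02, Re08] guarantee that all vertices of a finite graph are visited, but give no bound like (1.1). Rotor-router walks [HP10] equidistribute, but they choose each step from a counter stored at the current state.

Our construction builds on bias amplification [BT11, TS17]. The closest result is that of Jeronimo, Mittal, Roy and Wigderson [JMRW22]. They construct a universal *set* of $\varepsilon^{-2-o(1)}$ words over which products of operators average to norm at most $\varepsilon$. We also use derandomized squaring [RV05], the zig-zag product [RVW02], and the Gray-code schedule that Cohen and Cohen [CC25] introduced for small-bias sets.

A set of words is not yet a driver, because a sample average counts every intermediate state. Running each word forwards and backwards, for example, returns to the initial state far too often. We arrange the words in a tree for which every subtree averages almost optimally at every depth. The driver then tours this tree.

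### 1.2 Outline

Section 2 fixes notation and Section 3 constructs the driver. Section 4 proves the error and discrepancy bounds. Section 5 treats finite state spaces, general reversible kernels and the Metropolis algorithm. Lower bounds are in Section 6.

## 2. Background on invertible update functions

Write $L_2^0=\{f\in L_2(\pi):\mathbb E_\pi(f)=0\}$. For a kernel $K$ that is reversible with respect to $\pi$, with Markov operator $P$, put

$$
\Lambda=\sup\operatorname{spec}(P\mid L_2^0),\qquad \gamma=1-\max\{\Lambda,0\}.
$$

The kernel is *variance bounding* if $\gamma>0$. Periodic chains are allowed.

**Definition 2.1.** A map $\varphi:G\times[0,1)\to G$ is an *invertible update function with $D$ branches* if

$$
\varphi(x;u)=\varphi_a(x)\quad\text{for } u\in[a/D,(a+1)/D),
$$

where $\varphi_0,\dots,\varphi_{D-1}$ are measurable $\pi$-preserving bijections with $\varphi_{D-1-a}=\varphi_a^{-1}$.

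The associated operator $Pf=D^{-1}\sum_a f\circ\varphi_a$ is self-adjoint, so the chain is reversible.

A *word* is a finite sequence $w=u_1\cdots u_n$ of points of $(0,1)$. Let $x\cdot w$ be the state reached from $x$ by these updates, and let $\bar w=(1-u_n)\cdots(1-u_1)$. Define

$$
U_wf(x)=f(x\cdot w),\qquad S_wf(x)=\sum_{i=0}^{n-1}f(x\cdot u_1\cdots u_i).
$$

Each $U_w$ is an isometry of $L_2^0$, and

$$
U_{vw}=U_vU_w,\qquad S_{vw}=S_v+U_vS_w.
$$

We write $S_w^*f$ for the maximum of $|S_vf|$ over the prefixes $v$ of $w$. The symbol $\operatorname{avg}$ denotes a uniform average.

Let $\Sigma_q=\{(2i+1)2^{-q-1}:0\le i<2^q\}$. We call $q\in\mathbb N$ *admissible* for $\varphi$ if $D/\gamma\le2^{q-1}$.

**Lemma 2.2.** *If $q$ is admissible, then $x\cdot w\bar w=x$ for every word $w$ over $\Sigma_q$. Moreover, $P_q=\operatorname{avg}_{u\in\Sigma_q}U_u$ satisfies*

$$
\big\|\tfrac12(I+P_q)\big\|_{L_2^0\to L_2^0}\le1-2^{-q-1}.
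$$

*Proof.* Points of $\Sigma_q$ have reduced denominator $2^{q+1}>D$, so none is of the form $a/D$. Hence $u$ and $1-u$ select mutually inverse branches. This proves the first claim and shows that $P_q$ is self-adjoint.

Each branch is selected by at least $\lfloor2^q/D\rfloor\ge2^q/(2D)$ points. For $f\in L_2^0$ we obtain

$$
\langle f,(I-P_q)f\rangle=\tfrac12\operatorname{avg}_u\|U_uf-f\|_2^2\ge\tfrac12\langle f,(I-P)f\rangle\ge\tfrac\gamma2\|f\|_2^2.
$$

So the spectrum of $\frac12(I+P_q)$ on $L_2^0$ lies in $[0,1-\gamma/4]$. Finally, $\gamma\ge2^{1-q}$. ∎

For a finite set $R$, let $\mathcal H(R)$ be the space of functions $F$ on $G\times R$ with $F(\cdot,r)\in L_2^0$ for every $r$. Its norm is given by $\|F\|^2=\operatorname{avg}_r\|F(\cdot,r)\|_2^2$. An operator on $\ell_2(R)$ acts on $\mathcal H(R)$ with no increase in norm.

## 3. On the construction of the driver sequence

None of the sets, permutations and words in this section depends on the chain.

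### 3.1 Useful tools: expanders and small-bias sets

We need two standard objects.

**(E)** On any set whose cardinality is a square there is an explicit list of $2^{60}$ permutations whose averaging operator $H$ satisfies $\|H-J\|\le1/8$. Here $J$ is the projection onto the constants. Indeed, for the eight Margulis–Gabber–Galil permutations of $\mathbb Z_N^2$ this norm is at most $5\sqrt2/8$, for every $N$ [HLW06, Section 8]. We take all products of twenty of them.

**(B)** For $m,t\in\mathbb N$ there is an explicit list of $4^m$ vectors $g\in\mathbb F_2^t$ such that

$$
|\operatorname{avg}_g(-1)^{\alpha\cdot g}|\le(t-1)2^{-m}\qquad\text{for all }\alpha\ne0.
$$

Following [AGHP92], take $g=(\langle y^j,z\rangle)_{0\le j<t}$ with $y,z\in\mathbb F_{2^m}\cong\mathbb F_2^m$. The average equals the proportion of $y$ that are roots of $\sum_j\alpha_jy^j$.

### 3.2 Amplifying the gap

**Lemma 3.1.** *Let $q,m\in\mathbb N$, $\mathcal C=\mathbb F_2^{360m}$ and $L=6m2^{4q}$. One can construct a set $R$ with $|R|=2^{242q}$, permutations $s_c$ of $R$, and nonempty words $W(c,r)$ over $\Sigma_q$ of length at most $L$, for $c\in\mathcal C$ and $r\in R$, with the following property. Whenever $q$ is admissible, the isometries*

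$$
V_cF(x,r)=F\big(x\cdot W(c,r),\,s_cr\big)
$$

*of $\mathcal H(R)$ satisfy $\|\operatorname{avg}_cV_c\|\le2^{-m}$.*

*Proof.* Consider a list of words $(w_r)_{r\in R}$ with $|R|$ a square, and write $\|\operatorname{avg}_rU_{w_r}\|=1-\delta$ on $L_2^0$. Put $\hat UF(x,r)=F(x\cdot w_r,r)$.

With the permutations $\sigma$ from (E), form the new list $(w_rw_{\sigma r})_{r,\sigma}$. Its average is $J\hat UH\hat UJ$, acting on functions that do not depend on $r$. We can write $H=\frac78J+\frac18H'$, where $H'=J+8(H-J)$ has norm at most one. The new average therefore has norm at most $\frac78(1-\delta)^2+\frac18$. So the new value of $\delta$ is at least

$$
\tfrac78(2\delta-\delta^2)\ge\min\{5\delta/4,\,1/2\}.
$$

Start with the list of $4^q$ words that contains $2^{q-1}$ copies each of $u$ and $u\bar u$, for every $u\in\Sigma_q$. By Lemma 2.2 it has $\delta\ge2^{-q-1}$. Apply the above step $4q$ times. Since $(5/4)^4>2$, the resulting list has $\delta\ge1/2$. It consists of $2^{242q}$ nonempty words of length at most $2^{4q+1}$.

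For this list consider the $2^{120}$ maps

$$
(x,r)\mapsto(x\cdot w_{\sigma r},\,\sigma'\sigma r),
$$

with $\sigma,\sigma'$ from (E). Their averaging operator on $\mathcal H(R)$ is $H\hat UH$, and

$$
\|H\hat UH\|\le\|J\hat UJ\|+2\|H-J\|\le3/4.
$$

Index the compositions of $3m$ such maps by $\mathcal C$. They have the required form, and their average has norm at most $(3/4)^{3m}\le2^{-m}$. ∎

### 3.3 The tree and its tour

Fix $q$ and $m$, and put

$$
b=4^m,\qquad k=1+\lfloor\log_2m\rfloor,\qquad t=360mk,\qquad\Omega=R\times\mathcal C^k.
$$

We call the components of $v=(v_1,\dots,v_k)\in\mathcal C^k=\mathbb F_2^t$ *registers*. For $1\le l\le m$, define $i(l)\in\{1,\dots,k\}$ by requiring that $2^{i(l)-1}$ be the largest power of two dividing $l$.

Take the complete $b$-ary tree of height $m$, with the leaves at height zero. Give the root a fixed label in $\Omega$. The children of a node of height $l\ge1$ with label $\omega=(r,v)$ are indexed by the vectors $g$ from (B). With $c=(v+g)_{i(l)}$, the edge to child $g$ carries the word $W_g$ and the child has the label $\omega_g$, where

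$$
W_g=W(c,r),\qquad\omega_g=(s_cr,\;v+g).
$$

Averaging over the children defines an operator on $\mathcal H(\Omega)$:

$$
T_lF(x,\omega)=\operatorname{avg}_gF(x\cdot W_g,\omega_g).
$$

The next lemma is an operator version of the register reuse in [CC25], stated for an arbitrary stretch of levels.

**Lemma 3.2.** *If $q$ is admissible and $0\le h\le l\le m$, then*

$$
\|T_lT_{l-1}\cdots T_{l-h+1}\|\le2^m(t2^{-m})^h.
$$

*Proof.* Put $\lambda=2^{-m}$. Let $B$ average over the shifts $v\mapsto v+g$. Let $J$ average over all registers, and let $J_i$ average over register $i$ alone. Set

$$
\hat V_iF(x,r,v)=F\big(x\cdot W(v_i,r),s_{v_i}r,v\big).
$$

Then $T_l=B\hat V_{i(l)}$. The characters of $\mathbb F_2^t$ diagonalize $B$, so (B) shows that $B_0=B-J$ has norm at most $(t-1)\lambda$. The projection $J_i$ commutes with $B_0$, and with $\hat V_{i'}$ for $i'\ne i$. Lemma 3.1 gives $\|J_i\hat V_iJ_i\|\le\lambda$.

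Expand the product by writing each $B$ as $J+B_0$. Two consecutive occurrences of $J$ in a term enclose a segment

$$
J\,\hat V_{i(l_1)}B_0\hat V_{i(l_1-1)}\cdots B_0\hat V_{i(l_2)}\,J,\qquad l_1\ge l_2.
$$

Between two odd multiples of a power of two lies a multiple of the next power. Hence the largest of $i(l_2),\dots,i(l_1)$, say $i$, occurs exactly once. Since $J=JJ_i=J_iJ$, we can move $J_i$ inwards from both ends and replace this $\hat V_i$ by $J_i\hat V_iJ_i$. Each segment thus gains a factor $\lambda$.

It follows that a term with $j$ occurrences of $J$ has norm at most $\lambda^{j-1}((t-1)\lambda)^{h-j}$. This also holds for $j=0$. Summing over all terms gives $\lambda^{-1}(t\lambda)^h$. ∎

The *tour* below a node of height $l$ with label $\omega$ is the word $Z_l(\omega)$ defined as follows. The word $Z_0(\omega)$ is empty, and

$$
Z_l(\omega)=\prod_g\big(W_g\,Z_{l-1}(\omega_g)\,\overline{W_g}\big).
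\tag{3.1}
$$

The product denotes concatenation in a fixed order. Let $Z^{q,m}$ be the tour below the root. Every edge is traversed twice, so its length satisfies

$$
4^{m^2}\le|Z^{q,m}|\le4L\,4^{m^2}.
\tag{3.2}
$$

**Definition 3.3.** For $\kappa\ge1$ let $q_m=\lceil\log_2\kappa\rceil+2m+1$. The driver sequence $\mathcal U^\kappa=(u_i)_{i\ge1}$ is the concatenation

$$
Z^{q_1,1}Z^{q_2,2}Z^{q_3,3}\cdots.
$$

Its first $n$ terms are dyadic rationals, computable in time polynomial in $n$ and $\kappa$. The sequence in (1.1) is $\mathcal U^1$.

## 4. Monte Carlo rate of convergence

### 4.1 Integration error

We begin with a single tour.

**Proposition 4.1.** *If $q$ is admissible and $f\in L_2^0$, then*

$$
\|S^*_{Z^{q,m}}f\|_2\le2^{125q}(2m)^{Cm}\,2^{m^2}\|f\|_2.
$$

*Proof.* Let $\|f\|_2=1$ and put $F_l(x,\omega)=S_{Z_l(\omega)}f(x)$. By Lemma 2.2 and induction, every tour returns to the state at which it began. Therefore (3.1) gives

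$$
F_l=bT_lF_{l-1}+e_l,\qquad e_l(x,\omega)=\sum_gS_{W_g\overline{W_g}}f(x).
$$

All updates preserve $\pi$, so $e_l\in\mathcal H(\Omega)$ and $\|e_l\|\le2bL$. Thus the states inside the edges contribute a function of mean zero, to which Lemma 3.2 applies. As $F_0=0$, we get

$$
\|F_l\|\le\sum_{h=0}^{l-1}b^h\,2^m(t2^{-m})^h\,2bL\le4bL\,t^lb^{l/2}.
$$

Passing from the average over labels to one label costs at most a factor $|\Omega|^{1/2}$. Hence, for every $\omega$ and every $l\le m$,

$$
\|F_l(\cdot,\omega)\|_2\le A\,b^{l/2},\qquad A=4bL\,t^m2^{121q+t/2}.
\tag{4.1}
$$

Now run $Z^{q,m}$ from $x$. Let $M_l(x)$ be the largest absolute value of the sum of $f$ along a tour below a node of height $l$. There are $b^{m-l}$ such nodes, and each tour starts at the image of $x$ under a $\pi$-preserving map. Bounding the maximum of the squares by their sum, (4.1) gives

$$
\|M_l\|_2\le Ab^{m/2}.
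$$

Let $M(x)$ be the largest value of $|f|$ along the whole tour. In the same way, (3.2) gives $\|M\|_2\le2L^{1/2}b^{m/2}$.

A prefix of a tour of height $l$ consists of at most $b$ complete tours of height $l-1$, at most $2bL$ further letters, and at most one prefix of a tour of height $l-1$. By induction,

$$
S^*_{Z^{q,m}}f\le b\sum_{l<m}M_l+2bLm\,M.
$$

Since $4L^{3/2}\le A$, the right side has norm at most $2bmA\,b^{m/2}$. It remains to insert $b=4^m$, $L=6m2^{4q}$ and $t\le360m\log_2(2m)$. ∎

**Theorem 4.2.** *Let $\varphi$ be an invertible update function with $D$ branches whose kernel is variance bounding with gap $\gamma$. Let $x_{i+1}=\varphi(x_i;u_i)$ be driven by $\mathcal U^\kappa$. If $n\ge16$ and*

$$
D/\gamma\le\kappa\,2^{\sqrt{\log_2n}},
\tag{4.2}
$$

*then every $f\in L_2^0$ satisfies*

$$
\Big(\int_G\max_{j\le n}\Big|\frac1n\sum_{i=1}^jf(x_i)\Big|^2\pi(\mathrm dx_1)\Big)^{1/2}\le\varepsilon_n\|f\|_2,
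$$

*where*

$$
\varepsilon_n=\kappa^{125}\,n^{-1/2}\exp\big(C\sqrt{\log n}\,\log\log n\big).
$$

*Proof.* Let $\|f\|_2=1$, and let $u_n$ belong to the $m_*$-th tour. By (3.2) we have $n\ge4^{(m_*-1)^2}$. Thus

$$
m_*\le1+\sqrt{\log_4n},\qquad2^{m_*^2}\le4^{m_*}\sqrt n.
$$

All updates preserve $\pi$, so

$$
\|S^*_{u_1\cdots u_n}f\|_2\le\sum_{m\le m_*}\|S^*_{Z^{q_m,m}}f\|_2.
$$

If $q_m$ is admissible, Proposition 4.1 bounds the $m$-th term by $\kappa^{125}(2m_*)^{Cm_*}\sqrt n$.

If $q_m$ is not admissible, then $D/\gamma>\kappa4^m$. By (4.2) this forces $2m<\sqrt{\log_2n}$, and hence $4^{m^2}<\sqrt n$. We bound the term by the length of the tour, which is at most $24m2^{4q_m}\sqrt n$. This is again at most $\kappa^{125}(2m_*)^{Cm_*}\sqrt n$.

Summing over $m$ and dividing by $n$ finishes the proof. ∎

Suppose that $x_1$ has a distribution $\nu$ with $\mathrm d\nu/\mathrm d\pi\in L_2$. By the Cauchy–Schwarz inequality, the mean absolute error is then at most $\varepsilon_n\|\mathrm d\nu/\mathrm d\pi\|_2\|f\|_2$. Neither the dimension nor the size of the state space enters.

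### 4.2 Discrepancy bounds

Let $p:G\to\mathbb R^d$ be measurable; for $G\subseteq\mathbb R^d$ one takes the identity. With inequalities read coordinatewise, the star-discrepancy of $p(x_1),\dots,p(x_n)$ is

$$
D_n^*=\sup_{z\in\mathbb R^d}\Big|\frac1n\sum_{i=1}^n1_{p(x_i)<z}-\pi(p<z)\Big|.
$$

We regard it as a function of $x_1$.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2,*

$$
\|D_n^*\|_2\le(2+\log_2n)^d\,\varepsilon_n+d/n.
$$

*Moreover, every variance bounding chain with an invertible update function, driven by $\mathcal U^1$, satisfies*

$$
D_n^*\le n^{-1/2}\exp\big(O(\sqrt{\log n}\,\log\log n)\big)\qquad(n\to\infty)
$$

*for $\pi$-almost every $x_1$.*

*Proof.* For $x\in G$ and $\theta\in[0,1]^d$ put

$$
y_j(x,\theta)=\pi\big(p_j<p_j(x)\big)+\theta_j\,\pi\big(p_j=p_j(x)\big).
$$

If $x$ has law $\pi$ and $\theta$ is independent and uniform, then each $y_j$ is uniform on $[0,1]$. For a box $I$, let $f_I(x)$ be the Lebesgue measure of $\{\theta:y(x,\theta)\in I\}$.

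Given $z$, set $a_j=\pi(p_j<z_j)$. Then $f_{[0,a)}\le1_{p<z}\le f_{[0,a]}$ everywhere. Let $\ell=\lceil\log_2n\rceil$, $a_j^-=2^{-\ell}\lfloor2^\ell a_j\rfloor$ and $a_j^+=a_j^-+2^{-\ell}$. The functions $f_{[0,a^-)}$ and $f_{[0,a^+)}$ enclose $1_{p<z}$, and their means differ by at most $d/n$.

Each of the boxes $[0,a^\pm)$ is a disjoint union of dyadic boxes, with at most one of each of $(\ell+1)^d$ shapes. The dyadic boxes of one shape satisfy

$$
\sum_I\|f_I-\mathbb E_\pi f_I\|_2^2\le\sum_I\mathbb E_\pi f_I=1.
$$

Apply Theorem 4.2 to each $f_I-\mathbb E_\pi f_I$. Within a shape, bound the maximum of the squares by their sum, and then add over the shapes. This gives

$$
\Big\|\max_{j\le n}\tfrac jnD_j^*\Big\|_2\le(\ell+1)^d\varepsilon_n+d/n,
$$

which proves the first claim.

For $\kappa=1$, condition (4.2) holds for all large $n$. At $n=2^j$, the maximum exceeds $j$ times the last bound with probability at most $j^{-2}$. The Borel–Cantelli lemma gives the second claim. ∎

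By [DR14, Section 3], the pull-back discrepancy differs from $D_n^*$ by at most $\|\mathrm d\nu/\mathrm d\pi-1\|_2/(\gamma n)$. So it has the same order, for almost every value of the number $u_0$ that generates the initial state.

## 5. Application

### 5.1 Bounds for every initial state

Let $\hat\pi_n$ denote the empirical distribution of $x_1,\dots,x_n$.

**Corollary 5.1.** *Let $G$ be finite. Under the assumptions of Theorem 4.2, every initial state $x_1$ of positive mass and every $A\subseteq G$ satisfy*

$$
|\hat\pi_n(A)-\pi(A)|\le\varepsilon_n\sqrt{\pi(A)/\pi(\{x_1\})}.
$$

*Proof.* Apply the theorem to $f=1_A-\pi(A)$, and keep only the contribution of $x_1$ to the integral. ∎

Suppose that $\pi$ is uniform on $N$ states and that $D/\gamma$ stays bounded. Then $\|\hat\pi_n-\pi\|_{\rm tv}\le\sqrt N\varepsilon_n$, which tends to zero for a suitable $n=N^{1+o(1)}$. Any path needs $(1-o(1))N$ steps for this. Taking $A$ to be a single state shows that all states are visited within $N^{2+o(1)}$ steps.

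The initial state is also immaterial when $G$ is a compact group with Haar measure and the branches are right translations. By invariance, for every $x_1$ and every Borel set $A$,

$$
\int_G|\hat\pi_n(yA)-\pi(A)|^2\,\pi(\mathrm dy)\le\varepsilon_n^2.
$$

### 5.2 Arbitrary reversible kernels

Let $K$ be reversible on $(G,\pi)$ with gap $\gamma>0$. As in [Ne12], we enlarge the state so that a transition can be undone. Suppose we have a probability space $(\tilde G,\tilde\pi)$, a measurable map $p:\tilde G\to G$, and the following maps of $\tilde G$.

1. A measure-preserving involution $\vartheta$ such that $(p,p\circ\vartheta)$ has law $\pi(\mathrm dx)K(x,\mathrm dy)$.
2. Measure-preserving bijections $\tau_1,\dots,\tau_k$ with $p\circ\tau_i=p$. The operator $T$ that averages over the $\tau_i^{\pm1}$ satisfies, for some $\eta\in(0,1]$,

$$
\langle F,(I-T)F\rangle\ge\eta\,\|F-\mathbb E(F\mid p)\|_2^2.
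$$

Thus $\vartheta$ performs a transition of $K$, while the $\tau_i$ change only the auxiliary variables.

**Proposition 5.2.** *The maps $\tau_i^{\pm1}$ and $2k$ copies of $\vartheta$ are the branches of an invertible update function with gap at least $\gamma\eta/10$.*

*Proof.* Let $F$ have mean zero. Write $F=f\circ p+F'$, where $f\circ p=\mathbb E(F\mid p)$, and put $\mathcal E(F)=\frac12\|F-F\circ\vartheta\|_2^2$. By the first condition,

$$
\gamma\|f\|_2^2\le\mathcal E(f\circ p)\le2\mathcal E(F)+4\|F'\|_2^2.
$$

By the second,

$$
\gamma\|F\|_2^2\le2\mathcal E(F)+5\|F'\|_2^2\le\frac{10}\eta\cdot\frac{\mathcal E(F)+\langle F,(I-T)F\rangle}2.
$$

The last fraction is the Dirichlet form of the new chain. ∎

*Finite chains.* If $G$ is finite and $K$ has rational entries, choose integers $c(x,y)$ proportional to $\pi(x)K(x,y)$. Let

$$
\tilde G=\{(x,y,i):1\le i\le c(x,y)\}
$$

carry the uniform distribution. Let $p$ be the first coordinate and let $\vartheta$ exchange $x$ and $y$. On each fibre of $p$, let the $\tau_i$ generate an expander of fixed degree; these exist on any number of vertices. Then $k$ and $\eta$ are absolute constants, and $\tilde G$ is finite. For the simple random walk on a graph, $\tilde G$ is the set of directed edges.

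*General chains.* If $G\subseteq\mathbb R^d$ is a Borel set, take $\tilde G=G\times G\times[0,1)$ with the measure $\pi(\mathrm dx)K(x,\mathrm dy)\,\mathrm dv$, and again exchange $x$ and $y$. The law of $(y,v)$ given $x$ has no atoms. A Borel embedding in $\mathbb R$, followed by the conditional distribution function and a splitting of binary digits, therefore identifies $\tilde G$ with $G\times\mathbb T^s\times\mathbb T^s$ up to null sets. Here $s\ge1$ is arbitrary. On the torus factor take

$$
\tau_1(u,u')=(u+2u',u'),\qquad\tau_2(u,u')=(u,u'+2u).
$$

The second condition holds with $\eta=1-\sqrt3/2>1/8$, by the usual argument for the Margulis graph [HLW06, Section 8]. Define the size of a nonzero frequency $(\alpha,\beta)$ as $|\alpha_j|+|\beta_j|$, for the first $j$ at which this is nonzero. Among its four images, either three are larger and one is smaller, or two are larger and two have equal size. For neighboring Fourier coefficients use $2|\xi\xi'|\le|\xi|^2/\sqrt3+\sqrt3|\xi'|^2$ when $\xi'$ has the larger frequency, and equal weights for a tie. This bounds $T$ by $\sqrt3/2$ on the nonconstant characters.

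So every reversible variance bounding kernel on $G$ has an invertible extension with eight branches and gap at least $\gamma/80$. Theorem 4.2 and Corollary 4.3 apply to the projected points $p(x_i)$.

### 5.3 The ball walk Metropolis algorithm

Let $G$ be the Euclidean unit ball, and let $\pi_\rho$ have density proportional to $\rho>0$. The algorithm proposes $x+z$, with $z$ uniform in a ball of fixed radius. It accepts if $x+z\in G$ and $v\rho(x)<\rho(x+z)$, where $v$ is uniform on $[0,1)$.

Here the involution is explicit. Put

$$
\vartheta(x,z,v)=\big(x+z,\,-z,\,v\rho(x)/\rho(x+z)\big)
$$

on acceptance, and let $\vartheta$ be the identity otherwise. In the variables $(x,z,v\rho(x))$ the measure is uniform, and $\vartheta$ preserves it. Identify $(z,v)$ with a point of $\mathbb T^{d+1}$ through successive conditional distribution functions, and adjoin a second copy of this torus.

The example in [DR14] is the class $\mathcal R_{\alpha,d}$ of densities whose logarithm is concave and $\alpha$-Lipschitz. With radius $\min\{(d+1)^{-1/2},\alpha^{-1}\}$, the inverse gap is bounded on this class by a polynomial in $d$ and $\alpha$ [MN07]. Hence the one sequence $\mathcal U^1$ gives discrepancy at most $n^{-1/2+o(1)}$ for all $d$ and $\alpha$, every $\rho\in\mathcal R_{\alpha,d}$, and almost every extended initial state.

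Theorem 4.2 does not cover the standard update, in which the driver supplies $(z,v)$ directly. For that update, a universal driver exists on classes of small metric entropy. Let $\nu$ be the uniform distribution on $G$, with a fixed generator function.

**Proposition 5.3.** *Let $\mathcal R$ be a class of densities whose Metropolis kernels have gap at least $\gamma$, and let $\|\mathrm d\nu/\mathrm d\pi_\rho\|_2\le Q$ on $\mathcal R$. Suppose that $\{\log\rho:\rho\in\mathcal R\}$ contains a $\delta$-net of size $N$ in the uniform norm, where $\delta\le1/2$. Then for each $n\ge2$ there is one driver $u_0,\dots,u_{n-1}$ for the standard update such that, for all $\rho\in\mathcal R$,*

$$
D_n^*\le\frac C{\sqrt\gamma}\Big(\delta+\frac{\log(NQ)+d\log(dn)}n\Big)^{1/2}.
$$

*Proof.* Choose the driver uniformly at random. Fix a density $\rho_0$ of the net, with kernel $K_0$. At a proposal from $x$ to $y\in G$, *allow* acceptance if $v\le e^{2\delta}\rho_0(y)/\rho_0(x)$, and allow rejection if $v\ge e^{-2\delta}\rho_0(y)/\rho_0(x)$. Proposals outside $G$ are always rejected. If $\|\log\rho-\log\rho_0\|_\infty\le\delta$, the chain for $\rho$ makes only allowed decisions.

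Let $a=\min\{1,\rho_0(y)/\rho_0(x)\}$. Acceptance is allowed with probability at most $e^{2\delta}a$, and rejection with probability at most $1-a+2\delta$. The expected counting measure of allowed successors is therefore at most $e^{4\delta}K'(x,\cdot)$, where

$$
K'=(K_0+2\delta I)/(1+2\delta).
$$

This kernel is reversible and has gap at least $\gamma/2$. By iteration, the expected number of allowed paths in a set $E\subseteq G^n$ is at most $e^{4\delta n}\,\mathbb P_{\nu,K'}(E)$.

The Hoeffding inequality of [Mi14], as stated in [DR14, Section 4.1], gives

$$
\mathbb P_{\nu,K'}\big(|\hat\pi_n(A)-\pi_{\rho_0}(A)|\ge c\big)\le2Qe^{-\gamma c^2n/4}.
$$

The marginal quantiles of $\pi_{\rho_0}$ provide $(dn+1)^d$ boxes that enclose every anchored box from inside and outside up to measure $1/n$. Take a union bound over these boxes and over the net, with

$$
c^2=\frac5\gamma\Big(4\delta+\frac{\log\big(2NQ(dn+1)^d\big)}n\Big).
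$$

For some driver, no allowed path deviates by $c$ or more on any of these boxes. Since $\|\pi_\rho-\pi_{\rho_0}\|_{\rm tv}\le4\delta$, this driver has $D_n^*\le c+1/n+4\delta$ for all $\rho\in\mathcal R$. ∎

For an exponential family with finitely many bounded statistics and bounded parameters, $\delta=1/n$ gives the rate $\sqrt{\log n/n}$. For the whole of $\mathcal R_{\alpha,d}$, normalized by $\rho(0)=1$, one has $\log N=O(\delta^{-d/2})$ [Br76]. The resulting rate is $n^{-1/(d+2)}$.

## 6. Limits of universal driver sequences

For a driver sequence $\mathcal U$, let $e_n(\mathcal U)$ be the supremum of the left side of (1.1) over all $\|f\|_2\le1$ and all invertible update functions with $D=8$ and $\gamma\ge1/5$. Theorem 4.2 gives $e_n(\mathcal U^1)\le n^{-1/2+o(1)}$.

**Theorem 6.1.**

*(i) Every driver sequence satisfies $e_n(\mathcal U)\ge n^{-1/2}$.*

*(ii) If the $u_i$ are independent and uniform, then almost surely $e_n(\mathcal U)\ge1/(12\lceil3\log n\rceil)$ for all large $n$.*

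*Proof.* Regard the eight branches as the generators of the free group of rank four and their inverses. Let this group act on the right on a countable set $X$ with a base point $o$. Assume that the random walk operator on $\ell_2(X)$ has norm at most $4/5$.

On $G=\{-1,1\}^X$ with the uniform product measure, put $(x\cdot a)(y)=x(y\cdot a^{-1})$. This is an invertible update function. Given $F\in L_2^0$ with Walsh coefficients $\hat F(A)$, define $\xi\ge0$ by

$$
\xi(y)^2=\sum_{A\ni y}\hat F(A)^2/|A|.
$$

Then $\|\xi\|=\|F\|_2$, and the Cauchy–Schwarz inequality gives $\langle F,U_aF\rangle\le\sum_y\xi(y)\xi(y\cdot a^{-1})$. Hence $\gamma\ge1/5$.

Take $f(x)=x(o)$. Let $g_i$ be the product of the first $i$ letters of the driver, and let $N(y)$ count the $i\in\{0,\dots,n-1\}$ with $o\cdot g_i^{-1}=y$. Then

$$
\Big\|\sum_{i=1}^nf(x_i)\Big\|_2^2=\sum_yN(y)^2\ge\max\{n,\,N(o)^2\}.
\tag{6.1}
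$$

For (i), let $X$ be the $8$-regular tree, whose walk operator has norm $2\sqrt7/8$.

For (ii), put $r=\lceil3\log n\rceil$ and cut the first $n-1$ letters into complete blocks of length $12r$. Let $h_1,h_2,\dots$ be the reduced words of these blocks. Each letter increases the reduced length with conditional probability at least $7/8$. By Hoeffding's inequality, $|h_j|<3r$ has probability at most $e^{-3r/2}$.

Given their lengths, the $h_j$ are independent uniform reduced words. If all lengths are at least $3r$, any two of the words $h_j^{\pm1}$ therefore share their first $r$ letters with probability at most $7^{-r}$. Since $ne^{-3r/2}+2n^27^{-r}$ is summable in $n$, almost surely neither kind of exception occurs for large $n$.

For such $n$, write $h_j=a_jc_jb_j^{-1}$ without cancellation, where $c_j$ is a letter and $|a_j|,|b_j|\ge r$. The $a_j$ and $b_j$ are distinct leaves of the subtree of the Cayley tree that they span together with the identity $o$. Join $a_j$ to $b_j$ by an edge labelled $c_j$. No label is repeated at a vertex, because $h_j$ is reduced. Supply all missing edges by attaching infinite trees.

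The resulting graph $X$ carries an action of the free group. It is the union of a tree and a matching, so its walk operator has norm at most $(2\sqrt7+1)/8<4/5$. Every $h_j$ fixes $o$. Thus $N(o)\ge n/(12r)$, and (6.1) proves (ii). ∎

**Remark 6.2.** None of the following features of Theorem 4.2 can simply be omitted.

*Variance bounding.* If $\Lambda=1$, there are unit vectors $f\in L_2^0$ with $\max_a\|f\circ\varphi_a-f\|_2$ arbitrarily small. The worst-case error is then $1$, for every driver and every $n$.

*A restriction on the update function.* Given a driver, choose a set $E\subseteq[0,1)$ of measure $1/2$ that contains all its terms. The update $\varphi(x;u)=1_E(u)$ on $\{0,1\}$ has $\gamma=1$, but this driver produces only ones.

*The average over the initial state.* Even on $\mathcal R_{\alpha,d}$, a fixed driver with a fixed initial state cannot attain the Monte Carlo exponent when $d\ge5$. This follows from the classical fooling argument. For $\rho_0(x)=e^{-\alpha\|x\|^2/4}$, either version of the algorithm in Section 5.3 evaluates the density at no more than $n$ points. Place $2n$ disjoint cubes with side of order $n^{-1/d}$ in the half-ball where the first coordinate is negative. On $n$ cubes free of evaluation points, add to $\log\rho_0$ a smooth bump of height $cn^{-2/d}$. For small $c=c(\alpha,d)$ the new density lies in $\mathcal R_{\alpha,d}$. The path is unchanged, while the mass of the half-ball changes by order $n^{-2/d}$.

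## 7. Concluding remarks

For invertible update functions, one explicit driver attains the Monte Carlo exponent on all of $L_2$ exactly when the chain is variance bounding. The driver uses reversibility directly, since it eventually undoes each of its steps. We do not know whether a polynomial universal rate is possible without such backtracking.

The construction is not yet practical. We have not optimized the power of $\kappa$ or the constant in the subpolynomial factor, and the best dependence on the gap is open. Although the integration bound does not involve the dimension, our star-discrepancy bound contains a factor $(\log n)^d$, whereas the existence result of [DR14] is polynomial in $d$. Finally, it would be of interest to make the driver of Proposition 5.3 explicit.
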